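# Generalization bounds for learning linear optical circuits from the span of the training states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generalization bounds of Volkoff and Sornborger for learning an $M$-mode linear optical circuit from $T$ random coherent states with energy parameter $E$. A minimizer of the empirical risk agrees with the target on the span of the training amplitudes, so a dimension count replaces covering numbers and concentration of measure. The bound for independent training states follows with its original constants, and with probability one. The bound for a partitioned $MT$-mode coherent state is false as stated. We give a counterexample and prove that bound with an extra factor $\max\{1,\sqrt E/2\}$, in which the power of $E$ is optimal. A separate argument extends both bounds from minimizers to all linear optical circuits.

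## I. Introduction

A linear optical circuit sends coherent states to coherent states and acts linearly on their amplitudes. Laser light is therefore a natural source of training data for learning such a circuit. Volkoff and Sornborger [1] formulated this task as empirical risk minimization (ERM) in two settings, **ERM1** and **ERM2**. Their main result, Theorem 1 of [1], bounds the difference between the full and empirical risks of a minimizer. Its proof combines Lipschitz estimates for the risks, a cover of the group of circuits, a union bound, Lévy's lemma and McDiarmid's inequality. Covering numbers also underlie general bounds for qubit circuits [2] and photonic circuits [3].

The proof given here, consisting of Lemma 1 and Theorem 1, uses none of these tools. It starts from the fact that perfect training fixes a unitary on the span of the data. This idea comes from the quantum no-free-lunch theorems [4, 5], and its closest form is the linear optical version of Volkoff, Holmes and Sornborger [6]. Section III of [1] also observes that $M$ training states determine the target. Our contribution is to combine this fact with the energy constraint, which is enough to obtain the generalization bounds.

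The same reasoning gives a matching lower bound, Proposition 1. It shows that the **ERM2** statement of [1] cannot be proved without a correction. Section IV treats ansatze that exclude the target and optimizers that miss the minimum. It is not needed for Theorem 1.

We label coherent states by amplitudes $z\in\mathbb C^M$, so that the mean vector used in [1] is $\sqrt2(\operatorname{Re}z,\operatorname{Im}z)$. The state $|z\rangle$ has energy $\|z\|^2$, and $|\langle z|z'\rangle|^2=e^{-\|z-z'\|^2}$. A linear optical unitary is identified with the $M\times M$ unitary matrix $V$ for which it acts as $|z\rangle\mapsto|Vz\rangle$. Throughout, $E>0$, $0<\delta<1$ and $\lambda=\log(2/\delta)$. Logarithms are natural, $\mathbb E$ denotes expectation, and $a_+=\max\{a,0\}$.

## II. Coherent state ERM

Let $U$ be the target. The loss of a hypothesis $V$ on the input $|z\rangle$ is the squared trace distance between the two outputs,

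$$
\ell_V(z)=1-e^{-\|(U-V)z\|^2}\le\min\{1,4\|z\|^2\}\le 2\|z\|. \tag{1}
$$

The training set $S=(z_1,\dots,z_T)$ is drawn in one of two ways.

- **ERM1:** the $z_j$ are independent and uniform on the sphere of radius $\sqrt E$ in $\mathbb C^M$.
- **ERM2:** the whole vector $S$ is uniform on the sphere of radius $\sqrt E$ in $\mathbb C^{MT}$.

The variant **ERM1′** is **ERM1** with $E$ replaced by $E/T$. In each setting, the empirical and full risks are

$$
\hat C_S(V)=\frac1T\sum_{j=1}^T\ell_V(z_j),\qquad C(V)=\mathbb E_z\,\ell_V(z),
$$

where $z$ is independent of $S$ and distributed as $z_1$. This distribution is unitarily invariant. Its mean energy $\varepsilon=\mathbb E\|z\|^2$ equals $E$ in **ERM1** and $E/T$ in the other two settings.

The empirical risk is minimized over all linear optical unitaries, as in [1]. For the upper bounds, any ansatz containing $U$ will do.

**Lemma 1.** *With probability one, every minimizer $V$ of $\hat C_S$ satisfies*

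$$
\hat C_S(V)=0,\qquad C(V)\le\min\{1,\mu\},\qquad\text{where }\ \mu:=4\varepsilon\,(1-T/M)_+ .
$$

*Proof.* Since $\hat C_S(U)=0$, a minimizer has zero empirical risk, so $Vz_j=Uz_j$ for all $j$. Let $Q$ project onto the orthogonal complement of the complex span of the $z_j$. Then $U-V=(U-V)Q$, and hence $\ell_V(z)\le\min\{1,4\|Qz\|^2\}$. The $z_j$ can be generated by rescaling independent Gaussian vectors, so $Q$ has rank $(M-T)_+$ almost surely. Unitary invariance gives $4\,\mathbb E_z\|Qz\|^2=4\varepsilon\operatorname{rank}(Q)/M=\mu$. ∎

## III. Generalization bounds

Let $C_1=(9\pi^3\log2)^{-1}$, so that $193<1/C_1<194$. Theorem 1 of [1] asserts that, with probability at least $1-\delta$, the generalization error of a minimizer is less than $B_1$ in **ERM1** and less than $B_2$ in **ERM2**, where

$$
B_1=\sqrt{\frac{32EM^2\log(6\sqrt T)}{T}+\frac{32E\lambda}{T}}+2\sqrt{\frac ET},
$$

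$$
B_2=\sqrt{\frac{16EM\log(6\sqrt{C_1MT^3})}{C_1T^3}+\frac{16E\lambda}{C_1MT^3}}+2\sqrt{\frac{E}{C_1MT^3}}.
$$

The first radicand in $B_2$ can be negative when $T=1$ and $M\le5$, in which case we replace it by zero.

If $MT^3\le24$, the last term of $B_2$ already exceeds $2\sqrt E$. If $MT^3>24$, then $6\sqrt{C_1MT^3}>2$. Since $16\log 2/C_1>46^2$, it follows that

$$
B_2>46\sqrt{\frac{E}{T^3}\Big(M+\frac{\lambda}{M}\Big)}\qquad\text{when }MT^3>24. \tag{2}
$$

**Theorem 1** (Generalization bounds for minimizers). *With probability one, every minimizer $V$ of $\hat C_S$ satisfies*

$$
|C(V)-\hat C_S(V)|<B_1\qquad\text{in }\mathbf{ERM1}, \tag{3}
$$

$$
|C(V)-\hat C_S(V)|<\max\{1,\sqrt E/2\}\,B_2\qquad\text{in }\mathbf{ERM2}. \tag{4}
$$

*The factor multiplying $B_2$ can be omitted if $T\ge M$, or $ET\le100M$, or $T^3\le2000EM$. In particular, it can be omitted whenever $E\le100$.*

*Proof.* By Lemma 1, the left side equals $C(V)$, and it vanishes if $T\ge M$. Suppose that $T<M$. In **ERM1**,

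$$
C(V)\le\min\{1,4E\}\le2\sqrt E<2M\sqrt{E/T}<B_1 .
$$

In **ERM2**, $C(V)\le\min\{1,4E/T\}\le2\sqrt E$, which is less than $B_2$ if $MT^3\le24$. Otherwise (2) gives

$$
\frac{C(V)}{B_2}<\min\left\{\sqrt{\frac{T^3}{2000EM}},\ \sqrt{\frac{ET}{100M}}\right\}<\frac{\sqrt E}{10},
$$

which proves the remaining claims. ∎

When $T<M$ the minimizer is not unique, and one might hope to remove the extra factor by choosing it well. The next result rules this out. A *selection rule* is any measurable, possibly randomized, choice of a minimizer from the training pairs $(z_j,Uz_j)$. These pairs determine the function $\hat C_S$.

**Proposition 1.** *In each setting and for every selection rule, there is a target $U$ such that the selected minimizer satisfies*

$$
C(V)-\hat C_S(V)\ge\frac{\mu}{2+4\mu}
$$

*with probability at least $1/2$.*

*Proof.* We may assume $T<M$. Draw $U$ from the Haar measure independently of $S$, and put $U'=U(I-2Q)$, with $Q$ as in Lemma 1. Then $(S,U)$ and $(S,U')$ have the same distribution. They also give the same training pairs, so the rule, run with the same internal randomness, returns the same $V$.

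This $V$ has zero empirical risk for both targets, and

$$
(U-V)z=(U-V)Qz,\qquad (U'-V)z=-(U+V)Qz .
$$

By the parallelogram law, the squared norms of these two vectors sum to $X:=4\|Qz\|^2$. Since $e^{-a}+e^{-b}\le1+e^{-a-b}$ for $a,b\ge0$, the two losses sum to at least $1-e^{-X}\ge X/(1+X)$.

For almost every $S$, the variable $X$ is a constant multiple of a $\mathrm{Beta}(d,n-d)$ variable. Here $d=M-T$, while $n=MT$ in **ERM2** and $n=M$ otherwise. Therefore

$$
\mathbb E_zX=\mu,\qquad \mathbb E_zX^2=\frac{(d+1)n}{d(n+1)}\,\mu^2\le2\mu^2 .
$$

By the Cauchy–Schwarz inequality, the two full risks sum to at least

$$
\mathbb E_z\frac{X}{1+X}\ge\frac{(\mathbb E_zX)^2}{\mathbb E_z[X(1+X)]}\ge\frac{\mu}{1+2\mu}.
$$

The two risks have the same distribution, so each is at least $\mu/(2+4\mu)$ with probability at least $1/2$. This probability is an average over $U$, so some fixed $U$ satisfies the claim. ∎

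**Counterexample to the uncorrected bound.** In **ERM2**, take $E=T$, $M=2T$ and $\delta=1/4$. Then $\mu=2$, so for some target the generalization error is at least $1/5$ with probability at least $1/2$. However, $B_2=O(\sqrt{\log T/T})$, and $B_2<0.15$ at $T=10^7$. This contradicts the **ERM2** statement of [1]. Since $E=T$, the same family shows that $\sqrt E$ in (4) cannot be replaced by $O(E^a)$ for any $a<1/2$.

The discrepancy arises in Eq. (17) of [1], where Lévy's lemma for the unit sphere is used on a sphere of radius $\sqrt{2E}$. Restoring the radius multiplies the first term of $B_2$ by $\sqrt{2E}$.

## IV. Restricted ansatze and inexact minimization

The covering argument of [1] does not use the fact that $V$ is a minimizer. We now show that (3) and (4) also hold in this generality, again without a cover. We need two standard tail bounds, valid for $t>0$.

- *McDiarmid's inequality* [7]. If $f$ is a function of $T$ independent variables, and changing one variable changes $f$ by at most $c$, then $P(f>\mathbb Ef+t)\le e^{-2t^2/(Tc^2)}$.
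- *Lévy's lemma* [8, Ch. 5], with the constant from [9]. If $f$ is $\kappa$-Lipschitz on the unit sphere of $\mathbb R^n$, $n\ge2$, then $P(f>\mathbb Ef+t)\le e^{-(n-1)t^2/(2\kappa^2)}$ under the uniform measure.

The next lemma is the classical symmetrization and contraction estimate [10]. We include its proof, which follows [11, Ch. 26].

**Lemma 2.** *Let $Y_1,\dots,Y_T$ be i.i.d. square-integrable vectors in a Euclidean space, and let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*

$$
\mathbb E\sup_{\|w\|\le r}\frac1T\sum_j\big[\phi(w\cdot Y_j)-\mathbb E\phi(w\cdot Y_j)\big]\le2r\sqrt{\mathbb E\|Y_1\|^2/T}.
$$

*Proof.* By Jensen's inequality, replacing the inner expectations by independent copies can only increase the left side. The resulting differences are symmetric, so they may be multiplied by independent uniform signs $\sigma_j$. Splitting the supremum gives the upper bound $\frac2T\mathbb E\sup_w\sum_j\sigma_j\phi(w\cdot Y_j)$.

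For bounded functions $a,b$ of $w$,

$$
\begin{aligned}
\sup[a+\phi(b)]+\sup[a-\phi(b)]&\le\sup_{w,w'}\big[a(w)+a(w')+|b(w)-b(w')|\big]\\
&=\sup[a+b]+\sup[a-b].
\end{aligned}
$$

Averaging over one sign at a time therefore removes $\phi$. What remains is $\frac{2r}T\mathbb E\|\sum_j\sigma_jY_j\|\le2r\sqrt{\mathbb E\|Y_1\|^2/T}$. ∎

**Theorem 2** (Uniform bounds). *With probability at least $1-\delta$, all linear optical unitaries $V$ simultaneously satisfy*

$$
|C(V)-\hat C_S(V)|\le\sqrt{\frac ET}\,\Big(8\sqrt M+\sqrt{2\lambda}\Big)\qquad\text{in }\mathbf{ERM1}, \tag{5}
$$

$$
|C(V)-\hat C_S(V)|\le\frac{E}{T^{3/2}}\Big(20\sqrt M+8\sqrt{2\lambda/M}\Big)\qquad\text{in }\mathbf{ERM2}. \tag{6}
$$

*On the same event, every $V$ satisfies (3) or (4), respectively.*

*Proof.* Put $\Delta_\pm=\sup_V\pm[\hat C_S(V)-C(V)]$ and $A=U-V$, so that $\|A\|\le2$. It suffices to bound each of $\Delta_\pm$ with failure probability at most $\delta/2=e^{-\lambda}$.

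For **ERM1**, we write the Gaussian as an average of cosines, as in random Fourier features [12]. Regard $\mathbb C^M$ as $\mathbb R^{2M}$, and let $g$ have independent centered Gaussian coordinates of variance 2. Then

$$
\ell_V(z)=1-\mathbb E_g\cos\big((A^\dagger g)\cdot z\big).
$$

Move the supremum inside $\mathbb E_g$, and apply Lemma 2 with $\phi=\mp\cos$ and $r=2\|g\|$. Since $\mathbb E\|g\|\le2\sqrt M$, this gives $\mathbb E\Delta_\pm\le8\sqrt{EM/T}$. By (1), McDiarmid's inequality applies with $c=2\sqrt E/T$, and (5) follows.

For **ERM2**, we use

$$
|\ell_V(z)-\ell_V(z')|\le\big|\|Az\|^2-\|Az'\|^2\big|\le4\|z-z'\|\,(\|z\|+\|z'\|). \tag{7}
$$

Generate $S$ as $z_j=y_j/\rho$, where the $y_j$ are independent circular complex Gaussian vectors with covariance $(\varepsilon/M)I$ and $\rho^2=\sum_j\|y_j\|^2/E$. The variable $\rho^2$ is independent of $S$ and has mean 1 and variance $1/(MT)$. Thus (7) gives

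$$
\mathbb E\sup_V|\ell_V(y_j)-\ell_V(z_j)|\le4\varepsilon\,\mathbb E|\rho^2-1|\le\frac{4\varepsilon}{\sqrt{MT}}. \tag{8}
$$

Next, $\ell_V(y)=\phi(\operatorname{tr}[A^\dagger A\,yy^\dagger])$ with $\phi(t)=1-e^{-|t|}$. Apply Lemma 2 to $\pm\phi$ on the Hermitian matrices with the Frobenius norm, taking $Y_j=y_jy_j^\dagger$ and $r=4\sqrt M$. Here $\mathbb E\|Y_1\|^2=\varepsilon^2(1+1/M)\le2\varepsilon^2$. Using (8) once for each of the two risks, we obtain

$$
\mathbb E\Delta_\pm\le8\varepsilon\sqrt{\frac{2M}T}+\frac{8\varepsilon}{\sqrt{MT}}\le20\varepsilon\sqrt{\frac MT}.
$$

By (7) and the Cauchy–Schwarz inequality, $\Delta_\pm$ is an $8\varepsilon$-Lipschitz function of the unit vector $S/\sqrt E$. Lévy's lemma, with $n-1=2MT-1\ge MT$, now gives (6).

It remains to compare constants. Bound (5) implies (3), because $8\sqrt M\le6M+2$ and

$$
(6M+\sqrt{2\lambda})^2\le54M^2+6\lambda<32M^2\log6+32\lambda .
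$$

If $MT^3>24$, then (6) and (2) imply (4), because $20\sqrt M+8\sqrt{2\lambda/M}<23\sqrt{M+\lambda/M}$. If $MT^3\le24$, then (1) places both risks in $[0,2\sqrt E]$, and $2\sqrt E<B_2$. ∎

## V. Discussion

Lemma 1 and Proposition 1 determine the worst-case generalization error of exact ERM up to a constant factor: it is of order $\min\{1,\mu\}$. At total energy $E$, both **ERM1′** and **ERM2** have

$$
\mu=4E\Big(\frac1T-\frac1M\Big)_+ .
$$

In either scheme, $T\ge\min\{M,4E/\eta\}$ states suffice for error at most $\eta$. If $T\le\frac12\min\{M,E\}$, some target has error at least $2/9$ with probability at least $1/2$. The two ways of distributing the energy therefore require the same order of training data. For example, when $E=M$, both need order $M$ states, whereas the uncorrected bound $B_2$ suggests order $M^{2/3}$ up to logarithms.

These conclusions concern exactly evaluated risks, as in [1]. If the empirical risk is estimated from finitely many measurements, Theorem 2 still applies to whichever circuit the optimizer returns, but the estimation error must be bounded separately.
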